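\documentclass{amsart}

\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\O}{\Omega}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title[Weighted Khintchine inequalities]{A short proof of the Khintchine inequalities with a weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Veraar's weighted Khintchine
inequalities in $L^p$, $0<p<\infty$, for weights in $L^q$, $q>p$, that are
nonzero with probability greater than $1/2$. The lower estimate comes from a
single value of the characteristic function.
\end{abstract}

\maketitle

Throughout, $(r_n)_{n\geq 1}$ is a sequence of independent uniform random signs
on a probability space $(\O,\mathcal{A},\P)$, and
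$\|\eta\|_p=(\E|\eta|^p)^{1/p}$ for $p>0$. For real $x_n$ with
$\sum_{n\geq1}x_n^2<\infty$, the series $\sum_{n\geq1}r_nx_n$ converges almost
surely and in $L^2$. We prove the following theorem, which is
\cite[Theorem 1]{Ver} with $1/2$ in place of $2/3$.

\begin{theorem}\label{thm:main}
Suppose that $0<p<q\leq\infty$, that $w\in L^q(\O)$ and that $\P(w\neq0)>1/2$.
There are constants $C_1,C_2>0$ such that for every real sequence
$(x_n)_{n\geq1}\in\ell^2$ the sum $\xi=\sum_{n\geq1}r_nx_n$ satisfies
\begin{equation}\label{eq:main}
C_1^{-1}\Big(\sum_{n\geq1}x_n^2\Big)^{\frac12}\leq\|w\xi\|_p\leq
C_2\Big(\sum_{n\geq1}x_n^2\Big)^{\frac12}.
\end{equation}
In particular, any two of the quantities $\|w\xi\|_p$, $0<p<q$, are comparable,
uniformly in $(x_n)_{n\geq1}$.
\end{theorem}

The difficulty lies in the first estimate. Veraar derives it from an
$L^0$-Khintchine inequality, which rests on the Paley--Zygmund inequality and a
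fourth moment bound. He remarks that a refinement lowers $2/3$ to about $0.517$.
Astashkin and Curbera \cite{AC} extended his result to rearrangement invariant
norms, under less restrictive conditions on the weight. We do not claim the
threshold $1/2$ as new. Its qualitative form is a uniqueness theorem of Stechkin
and Ul'yanov \cite{SU}. For $p=1$ it can be deduced from Szarek's sharp
$L^1$-Khintchine inequality \cite{Sza} (see \cite{LO,TT} for short proofs of the
latter). For all $p$ it follows from a computer-assisted tail bound of
Dvo\v{r}\'ak and Klein \cite[Theorem 1.3]{DK}.

Our contribution is the proof, which needs no moment comparison or tail bound for
the first estimate. We integrate one pointwise inequality for $1-\cos(t\xi)$,
where $t$ is supplied by the lemma below. The ingredients of the lemma are
classical. The product of cosines underlies Haagerup's work \cite{Haag}, its
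Gaussian bound is standard (see e.g.\ \cite[Section 4.1.2]{KK}), and a split
according to the largest coefficient is used in \cite[Section 3.5]{DK}. Those
papers integrate the characteristic function over a range of frequencies. Here
one frequency is enough, so we are free to choose a zero of the product.

\begin{lemma}\label{lem:cos}
Let $\xi=\sum_{n\geq1}r_nx_n$ with $\sum_{n\geq1}x_n^2=1$. For every $T>0$ there
is a $t\in(0,T]$ such that $\E\cos(t\xi)\leq e^{-T^2/2}$.
\end{lemma}

\begin{proof}
By independence and dominated convergence,
\[\E\cos(t\xi)=\operatorname{Re}\E e^{it\xi}=\prod_{n\geq1}\cos(tx_n).\]
If $T|x_n|\geq\pi/2$ for some $n$, the product vanishes at $t=\pi/(2|x_n|)$.
Otherwise take $t=T$ and multiply the inequalities
$0<\cos(Tx_n)\leq e^{-T^2x_n^2/2}$. These hold because
$-\log\cos u=\int_0^u\tan v\,dv\geq u^2/2$ for $0\leq u<\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
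By homogeneity we may suppose that $\sum_{n\geq1}x_n^2=1$.

For the first estimate we may also suppose that $p\leq2$, since
$\|w\xi\|_p\geq\|w\xi\|_2$ for larger $p$. As $\P(w=0)<1/2$, there is a
$\delta>0$ with
\[\theta:=\tfrac12-\P(|w|<\delta)>0.\]
Define $T>0$ by $e^{-T^2/2}=\theta$, and take $t$ from Lemma \ref{lem:cos}. Since
$1-\cos u\leq2\min\{1,|u|^p\}$ for all real $u$, we have pointwise
\begin{equation}\label{eq:point}
1-\cos(t\xi)\leq2\cdot\one_{\{|w|<\delta\}}+2(T/\delta)^p|w\xi|^p.
\end{equation}
Taking expectations gives $1-\theta\leq1-2\theta+2(T/\delta)^p\|w\xi\|_p^p$, that
is,
\begin{equation}\label{eq:lower}
\|w\xi\|_p\geq\frac{\delta}{T}\Big(\frac{\theta}{2}\Big)^{\frac1p}.
\end{equation}
The right-hand side is positive and depends only on $p$ and $w$.

The second estimate is the usual application of H\"older's inequality, as in
\cite{Ver}. By Fatou's lemma, independence and $\cosh u\leq e^{u^2/2}$,
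\[\E\cosh\xi\leq\prod_{n\geq1}\cosh x_n\leq e^{1/2}.\]
Let $\frac1r=\frac1p-\frac1q$ and $K=\sup_{u\geq0}u^r/\cosh u<\infty$. Then
\[\|w\xi\|_p\leq\|w\|_q\|\xi\|_r\leq\|w\|_q\,(Ke^{1/2})^{1/r}.\]
The last assertion follows by applying \eqref{eq:main} to each of the two
exponents.
\end{proof}

\begin{remark} \
\begin{enumerate}
\item The hypothesis $\P(w\neq0)>1/2$ cannot be relaxed to $\P(w\neq0)\geq1/2$.
Indeed, $w\xi=0$ for $w=\one_{\{r_1=r_2\}}$ and $\xi=r_1-r_2$
(cf.\ \cite[Remark 4]{Ver}).

\item The proof of \eqref{eq:lower} uses no integrability of $w$, and the
constant depends only on $p$ and the distribution of $|w|$. It is not the best
constant: the much harder result \cite[Theorem 1.3]{DK} allows one to replace the
factor $1/T=(2\log(1/\theta))^{-1/2}$ by an absolute constant.

\item The threshold $2/3$ is what one gets from a polynomial in place of the
cosine. Let $p\leq2$ and $\sum_{n\geq1}x_n^2=1$, and replace \eqref{eq:point} by
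\[1-(1-\xi^2/3)^2\leq\min\{1,|\xi|^p\}\leq
\one_{\{|w|<\delta\}}+\delta^{-p}|w\xi|^p.\]
Since $\E\xi^2=1$ and $\E\xi^4=3-2\sum_{n\geq1}x_n^4\leq3$, the left-hand side
has mean at least $1/3$. Hence
$\|w\xi\|_p^p\geq\delta^p\big(\P(|w|\geq\delta)-2/3\big)$. This is the fourth
moment argument of \cite{Ver}, reduced to one pointwise inequality.
\end{enumerate}
\end{remark}

\end{document}
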